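# LAGRANGIAN TRANSFORMATION FOR CONVEX PROBLEMS WITH DEGENERACY OF FINITE ORDER: QUADRATIC RATE AT POLYNOMIAL COST PER STEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** R. Polyak showed that the primal-dual Lagrangian transformation (PDLT) method converges globally and quadratically under the standard second order optimality conditions. We modify the method so that this conclusion extends to degenerate convex problems.

We assume that a Karush–Kuhn–Tucker pair exists and that one of two conditions holds at each solution. Either the Hessians are Lipschitz and the problem has quadratic growth, or the derivatives of order $p+1$ are Lipschitz and the problem grows with order at most $p$ along every ray leaving the optimal set. Polynomial data of degree at most $p$ satisfy the second condition, and real analytic data satisfy it for some $p$.

For a transformation with a logarithmic tail, the primal-dual sequence then converges Q-quadratically from any starting point (for $p\ge4$, with almost every choice of one auxiliary vector). Eventually a step needs at most $p^2$ evaluations of each Hessian, or one under quadratic growth, and polynomially many matrix factorizations. No higher derivatives are evaluated.

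For analytic problems that have no multipliers or are infeasible, a variant converges R-quadratically to a best point of least constraint violation, provided such points form a nonempty bounded set.

**Keywords.** Lagrangian transformation, primal-dual method, degenerate convex problem, quadratic rate, facial reduction.

## 1. Introduction

The PDLT method of Polyak [18] has two phases. It first minimizes the Lagrangian transformation (LT) and updates the multipliers, and later it behaves as Newton's method for the active constraints. Theorem 6.1 of [18] asserts global convergence with an asymptotic quadratic rate. It requires Lipschitz Hessians, independent active gradients, strict complementarity and second order sufficiency.

Several of these requirements have been relaxed for other methods. A quadratic rate is known under second order sufficiency [10], [14], and under Lipschitz error bounds for the Karush–Kuhn–Tucker (KKT) system, which allow nonisolated solutions [8], [11]. Anitescu [3] obtained a superlinear rate from quadratic growth and a constraint qualification, using quadratically constrained subproblems. The recent analysis of Lee and Wright [16] gives a superlinear rate under a Hölder error bound with exponent above $1/2$, and a quadratic rate for exponent one.

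Simple convex problems lie outside these results. Consider, for $n\ge2$,

$$\min\{x_n^2 \mid x_{i+1}\ge x_i^2,\ i=1,\dots,n-1\}. \tag{1.1}$$

The solution is $x=0$. At $x_i=t^{2^{i-1}}$ with zero multipliers the KKT residual is $2t^{2^{n-1}}$, so no error bound has an exponent above $2^{1-n}$.

Stronger degeneracy is usually treated with higher derivatives. Tensor methods of order $p$ converge with order $p/(r-1)$ on objectives that are uniformly convex of degree $r<p+1$, and they minimize a high degree model at each step [9], [24]. Deflation restores a local quadratic rate for singular analytic equations by repeatedly differentiating and enlarging the system [12], [15], [17]. In [17], for example, each stage roughly doubles its size.

Our main result, Theorem 6.1, shows that convexity makes this expense unnecessary.

First, given a KKT pair, the second order conditions can be replaced by quadratic growth or, for smoother data, by growth of order $p$ along straight lines. The latter is a weak requirement. Problem (1.1), like every convex problem with quadratic data, satisfies it with $p=2$. Neither the solution nor the multipliers have to be unique.

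Second, the method uses only values, gradients and Hessians, as in [18]. The number of evaluations of each function in a step of the final phase depends on $p$ alone. The linear algebra is polynomial in $p$ and the size of the problem.

Third, for analytic data the construction extends to problems without multipliers and to infeasible problems, with an R-quadratic primal rate, if the optimal set is nonempty and bounded (Theorem 7.1). For infeasible problems, earlier work includes fast convergence to nondegenerate minimizers of the violation [6] and convergence of augmented Lagrangian methods to the closest feasible problem [2], [7].

The method of [18] has to be modified to obtain these results. For $\min\{x^4\mid 1\ge0\}$ each of its steps multiplies $x$ by at least $2/3$.

We borrow several ideas. The two phases, and the acceptance of a step when it shows quadratic progress, come from [18]. The flag of flat directions of a convex function is due to Schulz [21]. Treating the constraints in successive groups is facial reduction [1], [5]. Linear programs were used to find strongly active constraints in [25], and Newton steps with truncated rank are studied in [26]. The new element is a sequence of corrections that determines the point and the flat subspaces together, both to second order.

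Section 2 states the assumptions. Section 3 treats the LT phase, and section 4 the flat directions. The local method is analyzed in section 5 and the global one in section 6. Section 7 deals with problems without multipliers, and section 8 lists limitations.

## 2. Statement of the problem and basic assumptions

Let $f$ be convex and $c_1,\dots,c_q$ concave, all twice continuously differentiable on $\mathbb R^n$. The problem is

$$f^*=\min\{f(x)\mid c_i(x)\ge0,\ i=1,\dots,q\}. \tag{P}$$

Its optimal set is $X^*$, its Lagrangian is $L(x,\lambda)=f(x)-(\lambda,c(x))$, and its set of Lagrange multipliers is $L^*$. Norms are Euclidean unless marked otherwise, and $\rho(x,X)$ is the distance from $x$ to $X$. For $y=(x,\lambda)$ we use the merit function

$$\nu(y)=\max\{\|\nabla_xL(x,\lambda)\|,\ \max_i|\min\{\lambda_i,c_i(x)\}|\}.$$

It is locally Lipschitz and vanishes exactly on the set $Y^*=X^*\times L^*$ of KKT pairs. Except in section 7 we assume:

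**A:** The set $Y^*$ is not empty.

The function $Q(x)=\max\{f(x)-f^*,-c_1(x),\dots,-c_q(x)\}$ is nonnegative and vanishes exactly on $X^*$. At $x^*\in X^*$ we consider the following conditions.

**C$_0$:** Near $x^*$ the Hessians of the data are Lipschitz, and $Q(x)\ge\gamma\rho(x,X^*)^2$ for some $\gamma>0$.

**C$_p$** ($p=2,4,\dots$)**:** Near $x^*$ the derivatives of order $p+1$ of the data are Lipschitz. For every $d$, either $x^*+td\in X^*$ for all small $t>0$, or $Q(x^*+td)\ge\gamma(d)t^p$ for all small $t>0$ and some $\gamma(d)>0$.

**Lemma 2.1.** *1) Suppose the Hessians are Lipschitz near $x^*$ and $\rho(y,Y^*)\le C\nu(y)$ near some $y^*=(x^*,\lambda^*)\in Y^*$. Then* C$_0$ *holds. In particular, the assumptions of* [18, Theorem 6.1] *imply* C$_0$.

*2) Polynomial data of degree at most $p$ satisfy* C$_p$*. Real analytic data satisfy* C$_p$ *at each $x^*\in X^*$ for some $p\ge2$.*

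*Proof.* 1) For $x$ near $x^*$ let $y^+$ be the proximal step from $y=(x,\lambda^*)$, that is,

$$\nabla_xL(y^+)=x-x^+,\qquad \lambda^+=\max\{0,\lambda^*-c(x^+)\}.$$

The map $y\mapsto y^+$ is well defined, nonexpansive and fixes $y^*$ [20]. Also $\nu(y^+)\le\|y-y^+\|$. Convexity and $L(x^+,\lambda^*)\ge f^*$ give

$$\|y-y^+\|^2\le L(x,\lambda^+)-L(x^+,\lambda^*)\le(1+\|\lambda^+\|_1)Q(x).$$

Since $\rho(x,X^*)\le(1+C)\|y-y^+\|$, we obtain C$_0$. Under the assumptions of [18] the map $(\nabla_xL,\min\{\lambda,c\})$ is smooth near $y^*$ with a nonsingular Jacobian, so the error bound holds.

2) It is enough that each function of the data, on each line through $x^*$, is either constant or has at $x^*$ a nonzero derivative of order between $1$ and $p$. This is clear for polynomials. For an analytic $g$, Hilbert's basis theorem shows that finitely many of the polynomials $d\mapsto D^lg(x^*)[d^l]$, $l\ge1$, generate an ideal containing all of them. If these vanish at $d$, then $g$ is constant on the line. □

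Here $[d^l]$ means that the argument $d$ is repeated $l$ times.

## 3. Lagrangian transformation

Let $\psi:\mathbb R\to\mathbb R$ be concave and twice continuously differentiable, with

$$\psi'>0,\quad\psi'(0)=1,\quad\psi'(t)\le a/t\ \ (t\ge1),\quad\psi''(t)\le-1/M\ \ (t\le0),$$

where $a,M>0$. Every member of the class $\Psi$ of [18] has these properties. We also assume:

**B:** Either $X^*$ is a single point, or $\psi'(t)\ge a_0/t$ for $t\ge1$ and some $a_0>0$.

A transformation that is suitable for every problem is

$$\psi(t)=\ln(1+t)\ \ (t\ge0),\qquad\psi(t)=t-t^2/2\ \ (t\le0). \tag{3.1}$$

With the scaling of [18], the LT for a multiplier estimate $\beta>0$ is

$$\mathcal L(x,\beta,k)=f(x)-k^{-1}\sum_{i=1}^q\beta_i^2\psi(kc_i(x)/\beta_i).$$

Fix $x^0\in\mathbb R^n$, a box $[\beta_-,\beta_+]^q$ with $\beta_->0$, and $\beta^1$ in the box. For $s=1,2,\dots$ put $k=2^s$ and find $y^s=(x^s,\lambda^s)$ from

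$$\|\nabla_x\mathcal L(x^s,\beta^s,k)+k^{-1}(x^s-x^0)\|\le k^{-1}, \tag{3.2}$$

$$\lambda_i^s=\beta_i^s\psi'(kc_i(x^s)/\beta_i^s),\quad i=1,\dots,q. \tag{3.3}$$

The next estimate $\beta^{s+1}$ is the projection of $\lambda^s$ on the box, a customary safeguard [4]. The function $\mathcal L+(2k)^{-1}\|x-x^0\|^2$ is strongly convex and twice continuously differentiable. Hence Newton's method with Armijo steplength attains (3.2) in finitely many steps.

Let $A^*$ be the set of $i$ such that $c_i=0$ on all of $X^*$. Let $B^*\subset A^*$ be the set of $i$ such that $\lambda_i>0$ for some $\lambda\in L^*$. The following proof adapts the maximal complementarity argument for interior point methods [13].

**Theorem 3.1.** *Under* **A** *and* **B** *the sequence $\{y^s\}$ is bounded. Each limit point $y^*$ belongs to $Y^*$ and satisfies*

$$c_i(x^*)>0\ \ (i\notin A^*),\qquad\lambda_i^*>0\ \ (i\in B^*). \tag{3.4}$$

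*Proof.* By averaging KKT pairs we find $(\tilde x,\tilde\lambda)\in Y^*$ satisfying (3.4). Omit the index $s$ and put $t_i=kc_i(x)/\beta_i$. By (3.2)–(3.3), $k\nabla_xL(x,\lambda)=w-(x-x^0)$ with $\|w\|\le1$. The inequalities

$$L(\tilde x,\lambda)\ge L(x,\lambda)+(\nabla_xL(x,\lambda),\tilde x-x),\qquad L(x,\tilde\lambda)\ge f^*$$

give

$$(x-x^0-w,x-\tilde x)+k(\lambda,c(\tilde x))\le\sum_i\beta_it_i\big(\beta_i\psi'(t_i)-\tilde\lambda_i\big). \tag{3.5}$$

For $t_i\ge0$ the $i$-th term on the right is at most $\beta_+^2\max\{1,a\}-\beta_-\tilde\lambda_it_i$. For $t_i<0$ it is at most $\beta_+\tilde\lambda_i|t_i|-\beta_-^2t_i^2/M$.

Thus every term on the right of (3.5) is bounded above, and every term on the left is bounded below. All terms are therefore bounded. It follows that $x$ is bounded, every $t_i$ is bounded below, $t_i$ is bounded for $i\in B^*$, and $k\lambda_i$ is bounded for $i\notin A^*$.

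Consequently $\lambda$ is bounded, and $\nabla_xL(x,\lambda)$, $\min\{c_i(x),0\}$ and $\lambda_ic_i(x)$ are $O(1/k)$. So limit points lie in $Y^*$. For $i\in B^*$ the multiplier $\beta_i\psi'(t_i)$ stays away from zero.

Let $i\notin A^*$. If $X^*=\{\tilde x\}$, then $c_i(x^*)>0$ trivially. Otherwise $\psi'(t_i)=O(1/k)$ forces $t_i\ge1$ for large $s$, and then $a_0/t_i=O(1/k)$. Hence $c_i(x)=\beta_it_i/k$ stays away from zero. □

## 4. Flat directions

We use a setting that also serves section 7. Let $g_i$, $i\in\mathcal I$, be convex functions on an open ball $O$ centered at $x^*$. The index set $\mathcal I$ consists of a set $A\subset\{1,\dots,q\}$, the index $0$, and possibly the index $-1$. We require $g_i(x^*)=0$ for $i\in A$, and $\nabla g_{-1}(x^*)=0$. For $S\subset\mathcal I$ we write $g_S=(g_i)_{i\in S}$, and $\nabla g_S$ for its Jacobian. Put

$$Q(x)=\max_{i\in\mathcal I}(g_i(x)-g_i(x^*)),\quad Z=\{x\in O\mid Q(x)\le0\},\quad V=\operatorname{span}(Z-x^*).$$

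In this section we assume, for some $p\in\{0,2,4,\dots\}$:

**H$_p$:** Every $g_i$ is constant on $Z$. Condition C$_p$ holds for these functions and this $Q$, with $Z$ in place of $X^*$. If $p=0$, then $\nabla g_0(x^*)$ is a linear combination of the $\nabla g_i(x^*)$, $i\in A$.

If $y^*$ is as in Theorem 3.1 and C$_p$ holds at $x^*$, then H$_p$ holds for $A=A^*$, $g_0=f$, $g_i=-c_i$ and a small ball $O$. In that case $Z=X^*\cap O$, by (3.4).

**Lemma 4.1.** *After shrinking $O$, we have $Z=(x^*+V)\cap O$, and every $\nabla g_i$ is constant on $Z$.*

*Proof.* The point $x^*$ is a limit of relative interior points of the convex set $Z$. Hence all derivatives of the $g_i$ along $V$, up to order $\max\{p,2\}$, vanish at $x^*$.

If $x^*$ were on the relative boundary of $Z$, a unit outer normal $v\in V$ would satisfy $\rho(x^*+tv,Z)=t$ and $Q(x^*+tv)=o(t^{\max\{p,2\}})$. This contradicts C$_p$ and proves the first claim.

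The remainders $r_i(x)=g_i(x)-g_i(x^*)-(\nabla g_i(x^*),x-x^*)$ are nonnegative and vanish on $Z$. So their gradients vanish there. □

Let $g=\sum_{i\in S}g_i$ and $r=\sum_{i\in S}r_i$. Let $m=\max\{p+1,2\}$. For $\bar x\in Z$ and $1\le j\le m$ define

$$E_j=E_j(S)=\{v\mid r(\bar x+tv)=o(|t|^j)\text{ as }t\to0\}.$$

Thus $E_1=\mathbb R^n$ and $E_2=\ker\nabla^2g(\bar x)$. These are the subspaces of [21]. A fact related to part 4) below is used for convex polynomials in [22].

**Lemma 4.2.** *1) $E_j$ is a subspace and does not depend on $\bar x\in Z$. The multilinear forms $D^lg(\bar x)$, $2\le l\le j$, vanish on it.*

*2) If $j\ge3$ is odd, then $E_j=E_{j-1}$.*

*3) If $j<m$ is even, $v,v'\in E_j$ and $u_1,\dots,u_{j-1}\in E_{j-1}$, then*

$$D^jg(\bar x)[v,u_1,\dots,u_{j-1}]=0,\qquad D^{j+1}g(\bar x)[v,v',u_1,\dots,u_{j-1}]=0. \tag{4.1}$$

*4) Let $j<m$ be even, and let $\bar P$ be the orthogonal projector on a subspace $U\subset E_{j-1}$. For almost every $\xi\in\mathbb R^n$ the matrix*

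$$\bar N=\bar P\,D^jg(\bar x)[(\bar P\xi)^{j-2},\cdot,\cdot]\,\bar P \tag{4.2}$$

*satisfies $U\cap\ker\bar N=U\cap E_j$ for all $\bar x\in Z$ close enough to $x^*$.*

*Proof.* 1) We have $0\le2r(\bar x+t(v+v'))\le r(\bar x+2tv)+r(\bar x+2tv')$, so $E_j$ is a subspace. Given $\bar x,x'\in Z$, write $\bar x=\alpha x'+(1-\alpha)x''$ with $x''\in Z$ and $0<\alpha<1$. Then $r(\bar x+tv)\le\alpha r(x'+tv/\alpha)$, which proves independence of $\bar x$. The last claim follows from Taylor's formula and polarization.

2) For $j\ge2$ consider on $E_{j-1}$ the form

$$\phi(u)=D^jg(\bar x)[u^j]=j!\lim_{t\downarrow0}t^{-j}r(\bar x+tu).$$

It is convex and nonnegative, and its zero set is $E_j$. For odd $j$ it must vanish identically.

3) A finite convex function that is constant on a line is constant on every parallel line [19, §8]. Thus $\phi$ is invariant along $v\in E_j$. Differentiation and polarization give the first identity.

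Next, for $u\in E_{j-1}$ the function $t\mapsto D^2g(\bar x+tu)[v,v]$ is nonnegative. Its derivatives of orders $0,\dots,j-2$ vanish at $t=0$, by 1) and the first identity. Since $j-1$ is odd, the next derivative $D^{j+1}g(\bar x)[v,v,u^{j-1}]$ vanishes too. Polarization in $v$ and $u$ gives the second identity.

4) By (4.1), $\bar N$ annihilates $U\cap E_j$. Let $W$ be the orthogonal complement of $U\cap E_j$ in $U$. We may assume $W\ne\{0\}$. Take $\bar x=x^*$, and let $u_0$ minimize $\phi$ on the unit sphere of $W$.

On $W$ we have $\phi(u)\ge\phi(u_0)\|u\|^j$, with equality at $u_0$, and $\phi(u_0)>0$. So the Hessian of $\phi|_W$ is positive definite at $u_0$. The determinant of $\bar N|_W$ is therefore a nonzero polynomial in $\xi$. Where it does not vanish, it remains nonzero for $\bar x$ near $x^*$. □

We now divide $\mathcal I$ into groups. Start with $U=\mathbb R^n$ and $R=\mathcal I$. While $R\ne\emptyset$, let $\bar P$ be the projector on $U$ and put

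$$S=\{i\in R\mid \bar P\nabla g_R(x^*)^T\mu=0\text{ for some }\mu\ge0\text{ with }\mu_i=1\}, \tag{4.3}$$

$$U:=U\cap\ker\nabla g_S(x^*)\cap E_p(S),\qquad R:=R\setminus S. \tag{4.4}$$

For $p=0$ only the first group is formed, and (4.4) is not used. Each vector $\mu$ in (4.3) is supported in $S$. Adding these vectors gives $\mu^*\in\mathbb R^S$ with

$$\mu^*_i\ge1\ \ (i\in S),\qquad\bar P\nabla g_S(x^*)^T\mu^*=0. \tag{4.5}$$

**Lemma 4.3.** *Every group is nonempty. For $p\ge2$ the final subspace $U$ lies in $V$. For $p=0$ the first group satisfies $\ker\nabla g_A(x^*)\cap E_2(S)\subset V$.*

*Proof.* If $S=\emptyset$, Gordan's theorem gives $d\in U$ with $\nabla g_R(x^*)d<0$. The functions of earlier groups change by $o(t^p)$ along $x^*+td$. By C$_p$, or directly if there are no earlier groups, $x^*+td\in Z$ for small $t>0$. This is impossible, because $g_R$ is constant on $Z$.

When $R=\emptyset$, every $d\in U$ has $Q(x^*+td)=o(t^p)$, so $d\in V$.

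Now let $p=0$. There is a $d$ with $\nabla g_S(x^*)d=0$ and $\nabla g_{\mathcal I\setminus S}(x^*)d<0$. Otherwise Motzkin's theorem gives a linear dependence of the gradients whose coefficients outside $S$ are nonnegative and not all zero. Adding a large multiple of $\mu^*$ would contradict (4.3).

Take $e\in\ker\nabla g_A(x^*)\cap E_2(S)$. By H$_0$ it is orthogonal to all the gradients. On the curve $x(t)=x^*+te+\alpha t^2d$,

$$g_i(x(t))-g_i(x^*)=t^2\big(\alpha(\nabla g_i(x^*),d)+\tfrac12(\nabla^2g_i(x^*)e,e)\big)+o(t^2).$$

The coefficient of $t^2$ is zero for $i\in S$. It is negative for the other $i$ if $\alpha$ is large. Then C$_0$ gives $\rho(x(t),Z)=o(t)$, and so $e\in V$. □

## 5. Local primal-dual LT method

Fix a threshold $0<\tau<1$. For a matrix $N$, let $N^\dagger$ be the pseudoinverse computed after replacing by zero all singular values not exceeding $\tau$. If $P$ is an orthogonal projector and $N=NP$, then $P-N^\dagger N$ is the orthogonal projector on a subspace of the range of $P$.

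**Lemma 5.1.** *Let the nonzero singular values of $\bar N$ be at least $\sigma$, let $\Pi$ be the orthogonal projector on $\ker\bar N$, and let $\|N-\bar N\|\le\tau<\sigma/2$. Then*

$$\|N^\dagger\|\le2/\sigma,\qquad\|I-N^\dagger N-\Pi\|\le(2/\sigma)\|N\Pi\|\le(2/\sigma)\|N-\bar N\|. \tag{5.1}$$

*Proof.* Singular values change by at most $\tau$. So exactly $\operatorname{rank}\bar N$ of them are kept, and these exceed $\sigma/2$. Orthogonal projectors of equal rank satisfy $\|P'-P''\|=\|P'(I-P'')\|$ [23, §I.5]. Apply this to $P'=N^\dagger N$ and $P''=I-\Pi$. □

In particular, if $e=O(\delta)$, $N=\bar N+O(\delta)$ and $b=\bar Ne+O(\delta^2)$, then

$$e-N^\dagger b=\Pi e+O(\delta^2). \tag{5.2}$$

For a function $g$, a direction $u$ and $h>0$ we use central differences of the Hessian:

$$H_l(x)=h^{-l}\sum_{i=0}^l(-1)^{l-i}\binom li\nabla^2g\big(x+(i-l/2)hu\big).$$

This is the average of $D^{l+2}g(x+h(t_1+\dots+t_l)u)[u^l,\cdot,\cdot]$ over $t\in[-\frac12,\frac12]^l$. The linear Taylor term averages to zero. Hence, if $D^{l+3}g$ is Lipschitz,

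$$H_l(x)=D^{l+2}g(x)[u^l,\cdot,\cdot]+O(h^2). \tag{5.3}$$

A *sweep of order $p$* maps $x$ to a new point $\hat x$. Its parameters are $\tau$, $h$ and a vector $\xi\in\mathbb R^n$. Put $P:=I$ and $R:=\mathcal I$, and repeat the following operations while $R\ne\emptyset$.

1. *Select a group.* Let $S$ be the set of $i\in R$ for which some $\mu\in[0,1/\tau]^R$ has $\mu_i=1$ and $\|P\nabla g_R(x)^T\mu\|_\infty\le\tau$. Let $\mu^S$ minimize $\sum_{i\in S}\mu_i$ subject to $\mu_i\ge1$ and $\|P\nabla g_S(x)^T\mu\|_\infty\le\tau$. The sweep fails if $S=\emptyset$ or this linear program is infeasible. Put $g=\sum_{i\in S}g_i$. Put $A'=A$ if $p=0$, and $A'=S\cap A$ otherwise.

2. *Correct the constraints.* Set
$$N:=\nabla g_{A'}(x)P,\quad P_1:=P-N^\dagger N,\quad x:=x-N^\dagger g_{A'}(x).$$

3. *Make a Newton step.* Set $G:=P\nabla g_S(x)^T$, $\mu:=\mu^S-G^\dagger G\mu^S$, and
$$N:=P_1\Big(\sum_{i\in S}\mu_i\nabla^2g_i(x)\Big)P_1,\quad x:=x-N^\dagger P_1G\mu.$$
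If $p=0$, the sweep ends here.

4. *Update the subspace.* Set
$$N:=\begin{bmatrix}\nabla g_S(x)\\ \nabla^2g(x)\end{bmatrix}P,\quad P:=P-N^\dagger N.$$

5. *Treat the flat directions.* For $j=4,6,\dots,p$ set $u:=P\xi$ and
$$N:=PH_{j-2}(x)P,\quad x:=x-N^\dagger PH_{j-3}(x)u.$$
Before passing to the next $j$, recompute $N$ at the new $x$ with the same $u$ and $P$, and set $P:=P-N^\dagger N$.

6. Set $R:=R\setminus S$.

In a sequence of sweeps the linear programs are solved only in the first one. Later sweeps reuse its groups $S$ and weights $\mu^S$.

Each subspace is updated after the point has been corrected. By (4.1), the error that is then left in the point disturbs the subspace only to second order.

**Theorem 5.1.** *Let* H$_p$ *hold. For almost every $\xi$, and for every $\xi$ if $p\le2$, there are $C,\tau_0>0$ and a neighborhood $O'$ of $x^*$ with the following property. Let*

$$\tau\le\tau_0,\qquad x\in O',\qquad\delta:=\max\{\rho(x,Z),h\}\le\tau^2. \tag{5.4}$$

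*Then the sweep does not fail, and every point it produces lies within $C\delta$ of $x$. In operation 3 we have $\mu_i\ge1/4$ and $\|G\mu\|\le C\delta$. The final point satisfies*

$$\rho(\hat x,Z)\le C\delta^2.$$

*The same holds if the groups and weights come from another sweep that satisfies* (5.4) *with the same $\tau$.*

*Proof.* Let $\bar x$ be the projection of the starting point on $Z$, and let $e=x-\bar x$ for the current $x$. Constants in $O(\cdot)$ will not depend on $x$, $h$ or $\tau$. We show by induction that each group begins with

$$e=O(\delta),\qquad\rho(e,U)=O(\delta^2),\qquad P=\bar P+O(\delta^2), \tag{5.5}$$

where $U$ and $\bar P$ are as in (4.3)–(4.4). This is trivial for the first group.

Each computed matrix will be compared with an exact matrix at $\bar x$. By Lemmas 4.1 and 4.2, the exact matrices are continuous in $\bar x$ and have constant kernels near $x^*$. So their nonzero singular values exceed a fixed $\sigma>0$. The one that also depends on the weights is discussed under operation 3. Since $\delta\le\tau^2$, all $O(\delta)$ perturbations are below $\tau$ when $\tau_0$ is small, and Lemma 5.1 applies.

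*Operation 1.* We have $P\nabla g_i(x)=\bar P\nabla g_i(x^*)+O(\delta)$. If $i$ belongs to the group (4.3), a fixed vector $\mu$ from (4.3) passes the test for small $\tau$.

If it does not, the closed polyhedron $\{\bar P\nabla g_R(x^*)^T\mu\mid\mu\ge0,\ \mu_i=1\}$ has a distance $\kappa>0$ from the origin in the maximum norm. The tested norm is then at least $\kappa-O(\delta/\tau)>\tau$. Thus the selected group is (4.3).

The vector $\mu^*$ of (4.5) is feasible for the second program, so $\mu^S=O(1)$. Put $\bar G=\bar P\nabla g_S(x^*)^T$. Then $\bar G\mu^S=O(\tau)$. Hence the projection $\bar\mu$ of $\mu^S$ on $\ker\bar G$ is bounded and has $\bar\mu_i\ge1/2$. These facts do not involve $\bar x$, so they also hold for reused weights.

*Operation 2.* Here $\bar N=\nabla g_{A'}(x^*)\bar P$ and $g_{A'}(x)=\bar Ne+O(\delta^2)$. Let $U_1=U\cap\ker\bar N$, with projector $\bar P_1$. By (5.1)–(5.2), after the correction

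$$e=O(\delta),\qquad\rho(e,U_1)=O(\delta^2),\qquad P_1=\bar P_1+O(\delta).$$

Moreover $\bar P_1\nabla g_i(x^*)=0$ for all $i\in S$. For $i\ne0$ this is immediate, and for $i=0$ it then follows from (4.5).

*Operation 3.* Since $G=\bar G+O(\delta)$, Lemma 5.1 gives $\mu=\bar\mu+O(\delta)$. Hence $\mu_i\ge1/4$ and $G\mu=O(\delta)$. With $\bar H=\sum_{i\in S}\bar\mu_i\nabla^2g_i(\bar x)$ we have

$$P_1G\mu=P_1P\nabla g_S(x^*)^T\bar\mu+P_1\nabla g_S(x^*)^T(\mu-\bar\mu)+P_1\bar He+O(\delta^2).$$

The first term is $O(\delta^2)$, because $\bar G\bar\mu=0$ and $P-\bar P=O(\delta^2)$. The second is a product of two $O(\delta)$ factors. So $P_1G\mu=\bar Ne+O(\delta^2)$ for $\bar N=\bar P_1\bar H\bar P_1$, and $N=\bar N+O(\delta)$.

The matrix $\bar N$ dominates $\frac12\bar P_1\nabla^2g(\bar x)\bar P_1$ and has the same kernel. Its nonzero eigenvalues are therefore bounded below independently of the weights. By (5.2), after the correction

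$$e=O(\delta),\qquad\rho(e,U_2)=O(\delta^2),\qquad U_2:=U_1\cap E_2(S).$$

For $p=0$, Lemma 4.3 gives $U_2\subset V$, and the proof is finished. Let now $p\ge2$.

*Operation 4.* The exact matrix has kernel $U^\perp\oplus U_2$. On $U^\perp$ the computed matrix is $O(\delta^2)$, because $P=\bar P+O(\delta^2)$. For a unit vector $v\in U_2$ and $i\in S$,

$$(\nabla g_i(x),v)=(\nabla^2g_i(\bar x)v,e)+O(\delta^2)=O(\delta^2),$$

$$\nabla^2g(x)v=D^3g(\bar x)[e,v,\cdot]+O(\delta^2)=O(\delta^2).$$

The second line uses (4.1) with $j=2$ and $\rho(e,E_2)=O(\delta^2)$. Thus $N\Pi=O(\delta^2)$. By (5.1), the updated $P$ satisfies (5.5) with $U_2$ in place of $U$.

*Operation 5.* Put $U_j=U_1\cap E_j(S)$. Suppose (5.5) holds for $U_{j-2}$, whose projector we now call $\bar P$. By Lemma 4.2, $U_{j-2}\subset E_{j-1}$, and $D^{j-1}g(\bar x)$ vanishes on this subspace.

Let $\bar u=\bar P\xi=u+O(\delta^2)$, and let $\bar N$ be the matrix (4.2). By (5.3) and Taylor's formula, $N=\bar N+O(\delta)$ and

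$$PH_{j-3}(x)u=\bar PD^{j-1}g(\bar x)[\bar u^{j-2},\cdot]+\bar PD^jg(\bar x)[e,\bar u^{j-2},\cdot]+O(\delta^2)=\bar Ne+O(\delta^2).$$

We exclude the finitely many null sets of $\xi$ given by Lemma 4.2. Then $U_{j-2}\cap\ker\bar N=U_j$. By (5.2), the corrected point has $e=O(\delta)$ and $\rho(e,U_j)=O(\delta^2)$.

For the recomputed matrix and a unit vector $v\in U_j$, the identities (4.1) give

$$Nv=\bar PD^jg(\bar x)[v,\bar u^{j-2},\cdot]+\bar PD^{j+1}g(\bar x)[e,v,\bar u^{j-2},\cdot]+O(\delta^2)=O(\delta^2).$$

On $U_{j-2}^\perp$ this matrix is also $O(\delta^2)$. So (5.1) yields (5.5) for $U_j$.

The subspace $U_p$ is the one in (4.4), which completes the induction. After the last group, Lemma 4.3 gives $\rho(e,V)=O(\delta^2)$. By Lemma 4.1 this means $\rho(\hat x,Z)=O(\delta^2)$. □

We return to (P). Given index sets $B\subset A$, take $g_0=f$ and $g_i=-c_i$ for $i\in A$. Let $y=(x,\lambda)$ have $\nu(y)>0$ and $\lambda_i=0$ for $i\notin B$. The *local PDLT step* computes $\hat x$ by a sweep with $h=\nu(y)$ and sets

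$$\hat\lambda_B=\lambda_B+\big(\nabla c_B(\hat x)^T\big)^\dagger\nabla_xL(\hat x,\lambda),\qquad\hat\lambda_i=0\ \ (i\notin B). \tag{5.6}$$

**Theorem 5.2.** *Let $y^*\in Y^*$ satisfy* (3.4)*, let* C$_p$ *hold at $x^*$, and let $A=A^*$, $B=B^*$. For $\xi$ as in Theorem 5.1 there are $C,\tau_0>0$ such that, for each $\tau\le\tau_0$, local steps in a sufficiently small neighborhood of $y^*$ satisfy*

$$\|\hat y-y\|\le C\rho(y,Y^*),\qquad\rho(\hat y,Y^*)\le C\rho(y,Y^*)^2. \tag{5.7}$$

*Proof.* Put $\delta=\rho(y,Y^*)$. Since $h=O(\delta)$, Theorem 5.1 gives $\hat x-x=O(\delta)$ and $\rho(\hat x,Z)=O(\delta^2)$. By Lemma 4.1, the gradients of $f$ and $c_B$ at $\hat x$ differ from those at $x^*$ by $O(\delta^2)$.

Let $\bar\lambda$ be the projection of $\lambda$ on $L^*$, and let $\bar N=\nabla c_B(x^*)^T$. Then $\nabla_xL(\hat x,\lambda)=-\bar N(\lambda_B-\bar\lambda_B)+O(\delta^2)$. By (5.2),

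$$\hat\lambda_B=\bar\lambda_B+\Pi(\lambda_B-\bar\lambda_B)+O(\delta^2).$$

The sum of the first two terms is positive by (3.4) and solves $\bar N\lambda_B=\nabla f(x^*)$. It therefore defines a point of $L^*$, and (5.7) follows. □

**Remark 5.1.** Every function belongs to at most one group. Its Hessian is evaluated once in operation 3, once in operation 4, and at most $3j-4$ times for each $j$ in operation 5. The total is at most one for $p=0$ and $3p^2/4-p/2$ for $p\ge2$. Each group needs at most $\max\{3,p+2\}$ singular value decompositions, and (5.6) needs one more.

## 6. Primal-dual LT method

The global method follows each LT iteration by trial runs of the local method. A run is continued as long as it shows quadratic progress.

**Step 1:** Choose the data of section 3, a vector $\xi\in\mathbb R^n$, and a maximal order $\bar p\in\{0,2,4,\dots,\infty\}$. Set $s:=1$.

**Step 2:** Compute $y^s$ by (3.2)–(3.3).

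**Step 3:** For each even $p$ with $0\le p\le\min\{\bar p,2s\}$ and each $\tau\in\{2^{-1},\dots,2^{-s}\}$ in turn, make the run described in Steps 4 and 5.

**Step 4:** Set $A:=\{i\mid c_i(x^s)\le\tau\}$ and $B:=\{i\in A\mid\lambda_i^s>\tau\}$. Obtain $z^0$ from $y^s$ by setting the multipliers outside $B$ to zero.

**Step 5:** For $t=0,1,\dots$, stop if $\nu(z^t)=0$. Otherwise compute $z^{t+1}$ from $z^t$ by a local PDLT step, and put $d_t=\|z^{t+1}-z^t\|/\tau$. Abandon the run as soon as the sweep fails or one of the following tests is violated:

$$\nu(z^t)\le d_t,\qquad d_0\le1/4,\qquad d_t\le d_{t-1}^2\ \ (t\ge1). \tag{6.1}$$

**Step 6:** If all runs were abandoned, set $s:=s+1$ and go to Step 2.

The tests certify a run whether or not its index sets and ranks are correct.

**Lemma 6.1.** *An infinite run converges to a point $z^\infty\in Y^*$, and for all $t\ge0$*

$$\|z^{t+1}-z^\infty\|\le3\tau^{-1}\|z^t-z^\infty\|^2,\qquad\|z^t-z^\infty\|\le4^{-2^t}. \tag{6.2}$$

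*Proof.* By (6.1), $d_t\le4^{-2^t}$ and $d_{t+1}\le d_t/4$. So the run converges, $\nu(z^\infty)=0$, and

$$\tfrac23\tau d_t\le\|z^t-z^\infty\|\le\tfrac43\tau d_t.$$

Together with $d_{t+1}\le d_t^2$ and $\tau\le1/2$, this gives (6.2). □

We can now prove the main result.

**Theorem 6.1.** *Let* **A** *and* **B** *hold, and suppose that each point of $X^*$ satisfies* C$_p$ *for some $p\le\bar p$. Then for any starting data and almost every $\xi$ the following statements hold.*

*1) After finitely many steps the PDLT method either stops at a KKT pair or begins an infinite run. In the second case the primal-dual sequence converges to a KKT pair with the Q-quadratic rate* (6.2).

*2) The infinite run has a fixed order $p'\le\bar p$. Each of its steps after the first evaluates each Hessian at most $\max\{1,p'^2\}$ times. It computes $O((p'+1)(q+1))$ singular value decompositions of matrices with at most $n+q+1$ rows and columns. It uses no higher derivatives and solves no constrained subproblem.*

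*If* C$_0$ *or* C$_2$ *is the condition satisfied at each solution, no $\xi$ has to be excluded.*

*Proof.* Formulas (3.2)–(3.3) define a sequence $\{y^s\}$ that does not depend on $\xi$ or on the runs. By Theorem 3.1, a subsequence converges to some $y^*\in Y^*$ satisfying (3.4). Choose $p\le\bar p$ such that C$_p$ holds at $x^*$, and take $\xi$ as in Theorem 5.2.

Let $C\ge1$ be large enough for (5.7) and for the bound $\nu(y)\le C\rho(y,Y^*)$ near $y^*$. Fix a negative power of two $\tau\le\min\{\tau_0,1/(4C^2)\}$ that is smaller than all the positive numbers in (3.4).

Suppose that the method never stops and abandons every run. For large $s$ in the subsequence it then tries this pair $(p,\tau)$. In that run $A=A^*$ and $B=B^*$, and $z^0$ is as close to $y^*$ as we wish.

Put $\delta_t=\rho(z^t,Y^*)$. By (5.7) and induction, $\delta_{t+1}\le C\delta_t^2\le\delta_t/2$, and the run stays within $2C\delta_0$ of $z^0$. Thus (5.7) applies at every step, and

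$$\delta_t/2\le\tau d_t\le C\delta_t.$$

It follows that

$$\nu(z^t)\le2C\tau d_t\le d_t,\qquad d_{t+1}\le C^2\delta_t^2/\tau\le4C^2\tau d_t^2\le d_t^2.$$

Also $d_0\le C\delta_0/\tau\le1/4$ for large $s$. So this run is never abandoned, which is a contradiction.

Statement 1) now follows from Lemma 6.1, and statement 2) from Remark 5.1. □

By Lemma 2.1 the theorem includes three notable cases.

- Under the assumptions of [18, Theorem 6.1] it applies with $\bar p=0$ and any $\psi\in\Psi$, and each Hessian is evaluated once per step.
- With the transformation (3.1), it applies to every convex polynomial problem of degree at most $\bar p$ that has a KKT pair.
- With (3.1) and $\bar p=\infty$, it applies to every real analytic convex problem that has a KKT pair.

## 7. Problems without Lagrange multipliers

We now drop assumption **A** and allow the constraints to be inconsistent. Put $c_i^-=\max\{-c_i,0\}$ and $\theta(x)=\frac12\|c^-(x)\|^2$. Define

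$$X_0=\operatorname{Argmin}\theta,\qquad X^*=\operatorname{Argmin}\{f(x)\mid x\in X_0\}.$$

For a feasible problem $X^*$ is the usual optimal set. The function $\theta$ is convex and has a locally Lipschitz gradient. By strict convexity of the squared norm, the vector $c^-$ is constant on $X_0$.

We use the transformation (3.1) with $\beta_-=\beta_+=1$, and we take $\bar p=\infty$ and orders $p\ge2$. The runs are now primal. In Step 4 set

$$A=\{i\mid|c_i(x^s)|\le\tau\},\qquad J=\{i\mid c_i(x^s)<-\tau\},\qquad z^0=x^s.$$

The functions are $g_0=f$, $g_i=-c_i$ for $i\in A$, and $g_{-1}=\frac12\sum_{i\in J}c_i^2$.

In Step 5 put $\varepsilon_t=4^{-2^t}$ and compute $z^{t+1}$ from $z^t$ by a sweep with $h=\tau^2\varepsilon_t$. The run is abandoned unless the sweep succeeds and the following tests hold:

a) all points produced by the sweep lie within $\varepsilon_t$ of $z^t$;

b) $\|\nabla\theta(z^t)\|\le\varepsilon_t$, $\|c_A(z^t)\|\le\varepsilon_t$, and $c_i(z^t)\le-\tau/2$ for $i\in J$;

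c) in operation 3, for every group, $\|G\mu\|\le\varepsilon_t$ and all $\mu_i\ge1/4$.

**Theorem 7.1.** *Let $f$ and the $c_i$ be real analytic, and let $X^*$ be nonempty and bounded. For any $x^0$ and almost every $\xi$, this method begins an infinite run after finitely many steps. The run converges to a point $z^\infty\in X^*$, and*

$$\|z^t-z^\infty\|\le\tfrac43\,4^{-2^t}.$$

*It has a fixed order $p$. Each of its steps after the first uses at most $p^2$ evaluations of each Hessian and $O(p(q+1))$ singular value decompositions.*

*Proof.* We repeatedly use one fact. An analytic convex function that is constant on a segment with direction $v$ is constant on the whole line. By [19, §8] it is then invariant under all translations along $v$.

1) *The LT sequence approaches $X^*$.* Up to an additive constant, the function minimized in (3.2) is

$$\Phi_k=F+k(\theta-\min\theta)+\omega_k,\qquad F=f+\sum_ic_i^-,$$

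where $\omega_k\to0$ uniformly on bounded sets. Strong convexity and (3.2) give $\Phi_k(x^s)\le\min\Phi_k+1/(2k)$. The minimizers of $F$ on $X_0$ form the set $X^*$.

Fix $x'\in X^*$ and $\varepsilon>0$. Every point of the compact set $\Gamma=\{x\mid\rho(x,X^*)=\varepsilon\}$ has $\theta>\min\theta$ or $F>F(x')$. By compactness there is $\eta>0$ such that $\Phi_k\ge\Phi_k(x')+\eta$ on $\Gamma$ for large $k$. By convexity the same holds wherever $\rho(x,X^*)\ge\varepsilon$. Hence $\rho(x^s,X^*)\to0$.

2) *Condition* H$_p$ *holds at a limit point.* Let $x^s\to x^*\in X^*$ along a subsequence. Let $K$ be the set of $i$ such that $c_i$ is positive somewhere on $X^*$. Choose $\tilde x\in X^*$ with $c_K(\tilde x)>0$, and put $v=\tilde x-x^*$. The functions $f$ and $c_i$, $i\notin K$, are constant on $X^*$, so they are invariant along $v$. Then (3.2) gives

$$\sum_{i\in K}k\lambda_i^s(\nabla c_i(x^s),v)=O(1).$$

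The terms with $c_i(x^*)>0$ are bounded. If $i\in K$ and $c_i(x^*)=0$, then $(\nabla c_i(x^*),v)\ge c_i(\tilde x)>0$, while $k\lambda_i^s\ge k/(1+k|c_i(x^s)|)\to\infty$. This is impossible, so $c_K(x^*)>0$.

For small $\tau$ and large $s$ in the subsequence, $A$ and $J$ are the sets of zero and of negative $c_i(x^*)$. Near $x^*$ the function $g_{-1}$ is convex, and $\nabla g_{-1}(x^*)=\nabla\theta(x^*)=0$. For a small ball $O$ we have $Z=X^*\cap O$, and every $g_i$ is constant on $Z$. The proof of part 2) of Lemma 2.1 now gives H$_p$ for some $p\ge2$.

3) *Some run is infinite.* Otherwise all $s$ are reached. Fix this $p$ and a small $\tau$. Take $s$ in the subsequence so large that $(p,\tau)$ is tried and $\|x^s-x^*\|\le\tau^2\varepsilon_0$.

If $\rho(z^t,Z)\le\tau^2\varepsilon_t$, then Theorem 5.1 gives

$$\rho(z^{t+1},Z)\le C\tau^4\varepsilon_t^2\le\tau^2\varepsilon_{t+1}.$$

The whole run moves by $O(\tau^2)$, so it stays in $O'$ and keeps $c_i\le-\tau/2$ for $i\in J$. The quantities compared with $\varepsilon_t$ in a)–c) are $O(\tau^2\varepsilon_t)$, and $\mu_i\ge1/4$. Hence this run is never abandoned, a contradiction.

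4) *Every infinite run converges to a point of $X^*$.* Test a) gives convergence with the stated bound. Test b) gives $z^\infty\in X_0$, $c_A(z^\infty)=0$ and $c_J(z^\infty)<0$.

Suppose that $x'\in X_0$ has $f(x')<f(z^\infty)$, and put $v=x'-z^\infty$. On the segment $[z^\infty,x']$ we have $g_i\le g_i(z^\infty)$ for all $i\in\mathcal I$, so $(\nabla g_i(z^\infty),v)\le0$. The functions $c_i$, $i\in J$, are constant on the segment. Therefore $g_{-1}$ is invariant along $v$.

We claim that $Pv=v$ at the start of each group, in every sweep. This holds for the first group. Assume it for a group $S$. By c),

$$\sum_{i\in S}\mu_i(\nabla g_i(x),v)=(G\mu,v)\to0\quad\text{as }t\to\infty.$$

Here $x\to z^\infty$ and $1/4\le\mu_i\le\|\mu^S\|$. Hence $(\nabla g_i(z^\infty),v)=0$ for all $i\in S$. By convexity these $g_i$ are constant on the segment, and so they are invariant along $v$. Their gradients and Hessians annihilate $v$ at every point. Thus $Nv=0$ in operations 4 and 5, and $Pv=v$ is preserved. This proves the claim.

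The index $0$ belongs to some group, so $f$ is invariant along $v$. This contradicts $f(x')<f(z^\infty)$.

The cost bounds follow from Remark 5.1. □

## 8. Concluding remarks

Under the conditions of Theorem 6.1, degeneracy does not destroy the quadratic rate, and it raises the cost of a step only polynomially. That cost is governed by the order of flatness along lines, which can be far smaller than the order of growth along curves, as (1.1) shows.

Several questions are left open.

First, the cost bounds concern the steps of the final run. We have proved that the initial phase is finite, but we have not estimated its length.

Second, the analysis assumes exact arithmetic and exact singular value decompositions. The differences $H_l$ are sensitive to rounding, and we have made no numerical experiments.

Third, for $p\ge4$ the method relies on a generic vector $\xi$. It would be useful to have a deterministic choice at the same cost.

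Fourth, Theorem 7.1 requires analytic data and gives an R-quadratic rate. We have not determined whether either restriction can be removed at this cost per step.
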